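# A Comparison Argument for On-line Energy Efficient Scheduling with Batch Updates

Claude

*Autonomous unpublished manuscript*

*Abstract*—Salodkar, Karandikar and Borkar state that, under a stability assumption, the value functions and Lagrange multipliers of their uplink scheduler converge to optimal values and all delay constraints are met. We do not prove that statement at full strength. Its conclusion fails on a strictly feasible two-user instance, and with one-packet buffers it fails on a positive-probability set of paths satisfying their assumption. We instead give an elementary proof of a corrected theorem, in which every entry of the value table is updated in each slot. We assume their load condition, nonincreasing multiplier stepsizes, and multipliers bounded away from zero. With unbounded buffers and any number of users, the queues are then stable and the value functions track the optimal single-user ones. For one user, the multiplier also converges to a maximizer of the dual function on the projection interval. The proof compares slopes of value functions and uses no differential equation.

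## I. INTRODUCTION

A transmitter on a fading channel saves energy by waiting for a good channel state, and pays for this in delay. Salodkar, Karandikar and Borkar [1] proposed a way to learn this tradeoff on a shared uplink. Each user maintains a value table and a Lagrange multiplier (LM), from which it computes a bid for a transmission rate. The base station serves the highest bidder.

The main result, [1, Theorem 1], assumes stable queues, with every state visited with positive lower frequency [1, (25)]. It asserts that all tables and LMs converge to their optimal values, and that the delay constraints are therefore met. Its proof is an outline. It relies on two time scale analysis, asynchronous stochastic approximation, a scaled-limit boundedness test and the envelope theorem, with details referred to [2], [3].

The statement needs correction, and this paper gives a direct proof of a corrected version.

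### A. Related Work

*1) Average Cost Learning:* The standard convergence proof for learning by relative value iteration is due to Abounadi, Bertsekas and Borkar [4]. See [5] for extensions and [6] for rates with synchronous updates. These works concern finite, unconstrained models. Antrobius and Zhang [7] show that a related algorithm can diverge when its stepsizes are indexed by global time, as they are in [1]. Ayesta et al. [8] show that local learning rules can destabilize infinite queues by repeatedly entering unvisited states. Our Proposition 1 is a phenomenon of that kind.

*2) Methods That Use Structure:* The closest earlier work is that of Fu and van der Schaar [9], from whom we take the batch update. They prove convergence for a finite buffer, a discounted criterion and a fixed LM. Learning through slopes appears in Nascimento and Powell [10]. Trapping a monotone stochastic iteration between deterministic iterates goes back to Tsitsiklis [11]. Absorbing noise into a martingale tail is standard [12], and our exponential moment estimate follows Hajek [13].

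### B. Our Contributions

1) We prove Theorem 1, the corrected statement for batch updates. The slopes of the table obey an order preserving recursion in which the reference value cancels and the LM is an additive constant. One scalar inequality, (13), then gives both boundedness and tracking. Queue stability is deduced from positivity of the LMs and the load condition of [1]. The only outside tools are martingale convergence, Doob's inequality and Kronecker's lemma.

2) We show why the update is changed. Suppose that buffers are unbounded, the table starts at zero, arrivals can exceed the peak rate, and the value stepsize is $O(n^{-\alpha})$ with $\alpha>1/2$. Then stability and convergence exclude each other for the original algorithm (Proposition 1).

3) We show that the multi-user conclusion can fail under either update (Proposition 2).

Theorem 1 thus falls short of the statement in [1]. It changes the update and the hypotheses, it proves LM convergence only for one user, and it treats delay along sample paths.

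Sections II and III give the model and the algorithm. Section IV contains the proof, Section V the negative results, and Section VI our conclusions.

## II. SYSTEM MODEL

There are $N$ users with unbounded buffers. We drop the user index $i$ where possible. In slot $n$ a user receives $A_n$ packets and sees the channel state $X_n$. The pairs $\xi_n=(A_n,X_n)$ take finitely many values, are i.i.d. over time with law $\pi$, and are independent across users. Let $\mathcal F_n$ be the history through slot $n$.

Write $Q_n$ and $Y_n$ for the queue length before and after transmission:

$$Q_n=Y_{n-1}+A_n,\qquad Y_n=Q_n-I_nR_n. \tag{1}$$

The bid $R_n$ is an integer in $[0,\min(Q_n,\hat R(X_n))]$, where $\hat R(x)$ is the peak rate. The indicator $I_n$ equals 1 for a highest bidder, chosen uniformly among ties, and 0 for the others.

Sending $v$ packets costs power $P(x,v)$, which is strictly increasing and convex in $v$, with $P(x,0)=0$. Put $p(x,v)=P(x,v)-P(x,v-1)$ for $v\ge1$, and $p(x,0)=0$. Let $\bar A,\bar R,\bar p$ bound the arrivals, the peak rates and the feasible marginal powers. We assume the load condition [1, (30)]:

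$$\theta:=\min_i\mathbf E\hat R^i(X^i)-\sum_i\mathbf EA^i>0. \tag{2}$$

Each user has a delay constraint, which we read along sample paths:

$$\limsup_{n\to\infty}\frac1n\sum_{k\le n}Q_k\le\delta. \tag{3}$$

## III. THE LEARNING ALGORITHM

### A. The Single User Problem

For $\xi=(a,x)$ and a function $V$ on $\{0,1,\dots\}$, define

$$T_{\lambda,\xi}V(q)=\lambda(q+a-\delta)+\min_v\{P(x,v)+V(q+a-v)\}. \tag{4}$$

Minima over $v$ always range over feasible rates. With $T_\lambda=\mathbf ET_{\lambda,\xi}$ and a reference level $q^0$, the post-decision dynamic programming equation is

$$T_\lambda V^\lambda=V^\lambda+\beta(\lambda),\qquad V^\lambda(q^0)=\beta(\lambda). \tag{5}$$

Lemma 2 constructs $V^\lambda$ by value iteration. It also shows that $\beta$ is the dual function: $\beta(\lambda)$ is the least long run expected average of $P+\lambda(Q-\delta)$ for a user alone on the channel. An optimal LM is a maximizer of $\beta$.

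### B. The On-line Updates

Let $0<f_n\le1$, and let $e_n>0$ be nonincreasing, with

$$\sum f_n=\sum e_n=\infty,\qquad \sum(f_n^2+e_n^2)<\infty,\qquad e_n/f_n\to0. \tag{6}$$

Let $\Gamma$ be the projection onto $[\kappa,\mathcal K]$, where $0\le\kappa<\mathcal K$. In [1], $\kappa=0$. Starting from empty queues, $V_1\equiv0$ and $\lambda_1=\kappa$, each user computes

$$R_{n+1}\in\arg\min_v\{P(X_{n+1},v)+V_n(Q_{n+1}-v,X_{n+1})\}, \tag{7}$$

$$V_{n+1}(q,x)=(1-f_n)V_n(q,x)+f_n\big\{T_{\lambda_n,\xi_{n+1}}[V_n(\cdot,X_{n+1})](q)-V_n(q^0,x^0)\big\}, \tag{8}$$

$$\lambda_{n+1}=\Gamma[\lambda_n+e_n(Q_n-\delta)]. \tag{9}$$

Ties in (7) are broken by a fixed rule.

The *original scheme* of [1] applies (8) only at $(q,x)=(Y_n,X_n)$. The *batch scheme* applies it at every $(q,x)$, using the same observation $\xi_{n+1}$. Its table does not depend on $x$, so we write $V_n(q)$. By induction this table is affine for $q>n\bar R$. It can therefore be stored in $O(n)$ numbers, although an update costs more than in [1].

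## IV. ANALYSIS OF THE BATCH SCHEME

Let $\Omega_+$ be the event that $\liminf_n\lambda_n^i>0$ for every $i$. If $\kappa>0$, this is the whole sample space.

*Theorem 1:* For the batch scheme under (2) and (6), the following hold almost surely on $\Omega_+$.

(a) Every user has $\limsup_n\frac1n\sum_{k\le n}Q_k<\infty$.

(b) Every user has $V_n(q)-V^{\lambda_n}(q)\to0$ for all $q$.

(c) If $N=1$, then $\lambda_n$ converges to a maximizer $\lambda^*$ of $\beta$ on $[\kappa,\mathcal K]\setminus\{0\}$, and $V_n\to V^{\lambda^*}$ pointwise.

(d) If a user's LM converges to a limit below $\mathcal K$, then
$$\limsup_n\frac{\sum_{k\le n}e_kQ_k}{\sum_{k\le n}e_k}\le\delta.$$
If also $\inf_n ne_n>0$, then (3) holds. In each case the average converges to $\delta$ when the limit of the LM exceeds $\kappa$.

The proof has three steps. We pass to slopes, compare them with value iteration at a nearby LM, and use the comparison to obtain stability and then convergence.

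### A. The Slope Recursion

The slopes of $V$ are $D(q)=V(q)-V(q-1)$ for $q\ge1$. We always set $D(0)=0$, and inequalities and norms for slope sequences refer to $q\ge1$. Define

$$S_\xi D(q)=\min_v\max\{p(x,v),D(q+a-v)\},\qquad S=\mathbf ES_\xi,\qquad G_\lambda=\lambda+S. \tag{10}$$

For every constant $z\ge0$, the definition gives

$$D\le D'+z\quad\Longrightarrow\quad S_\xi D\le S_\xi D'+z. \tag{11}$$

*Lemma 1:* If the slopes $D$ of $V$ are nonnegative and nondecreasing, then so are those of $T_{\lambda,\xi}V$, and they equal $\lambda+S_\xi D$.

*Proof:* Put $y=q+a$. The quantity $P(x,v)+V(y-v)-V(0)$ adds the first $v$ terms of $p(x,1),\dots,p(x,\hat R(x))$ to the first $y-v$ terms of $D(1),D(2),\dots$. Both lists are nondecreasing, so its minimum is the sum of the $y$ smallest terms of the merged list. The slope of this minimum is the $y$th smallest term, which is the expression in (10). ∎

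Hence the slopes $D_n$ of $V_n$ are nonnegative and nondecreasing in $q$, each $D_n$ is bounded, and

$$D_{n+1}=(1-f_n)D_n+f_n(\lambda_n+S_{\xi_{n+1}}D_n). \tag{12}$$

Put $L=(\mathcal K+1)/\theta$ and $\bar D(q)=\bar p+L(q+\bar R)$. Taking the largest feasible $v$ in (10) gives
$$S_\xi\bar D(q)\le\bar D(q)+L(a-\hat R(x)),$$
with equality for $q>\bar R$. Thus $S_\xi\bar D-\bar D$ is bounded, and $G_\lambda\bar D\le\bar D$ for $\lambda\le\mathcal K+1$.

*Lemma 2:* For $0<\lambda\le\mathcal K+1$, the iterates $G_\lambda^j0$ increase and the iterates $G_\lambda^j\bar D$ decrease to the same pointwise limit $D^\lambda$. It is the slope sequence of a solution of (5), and $D^\lambda(q)\to\infty$ as $q\to\infty$. Both $V^\lambda(q)$ and $\beta(\lambda)$ are continuous in $\lambda$, and $\beta(\lambda)$ is the optimal single user average cost.

*Proof:* By (11) both sequences are monotone and lie between $0$ and $\bar D$. Their limits are fixed points, since each coordinate of $S$ is a continuous function of finitely many coordinates.

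Let $D=G_\lambda D$ and $D'=G_\mu D'$ be any two such limits, with $\mu\ge\lambda$. Consider the chain $q_t$ that, from $q\ge1$, draws $\xi$ and moves to $q+a-v$, where $v$ attains $S_\xi D(q)$. Stop it at its hitting time $\tau$ of zero. With $h=(D'-D)^+$, definition (10) gives
$$D(q)\ge\lambda+\mathbf E_qD(q_1),\qquad h(q)\le\mu-\lambda+\mathbf E_qh(q_1).$$
The first inequality yields $\mathbf E_q\tau\le D(q)/\lambda$. Iterate the second. Since $h(q_{t\wedge\tau})\le\bar D(q+\bar A\tau)$, which is integrable, dominated convergence yields $h(q)\le(\mu-\lambda)\mathbf E_q\tau$. Therefore $D'\le(\mu/\lambda)D$.

Taking $\mu=\lambda$ identifies the two limits. The bounds $D^\lambda\le D^\mu\le(\mu/\lambda)D^\lambda$ give continuity. Also $D^\lambda(q)\ge\lambda+D^\lambda(q-\bar R)$ for $q>\bar R$, so $D^\lambda(q)\to\infty$.

If $V$ has slopes $D^\lambda$, then $T_\lambda V-V$ has zero slopes by Lemma 1. It is thus a constant $\beta(\lambda)$, continuous in $\lambda$. Adding a constant to $V$ gives (5).

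For optimality, sum (5) along the policy that attains its minima. Since $V^\lambda$ is bounded below, this policy has average cost at most $\beta(\lambda)$. Conversely, let $W_j$ have slopes $G_\lambda^j0$ and $W_j(0)=0$. Then $0\le W_j(q)\le j\lambda q$. The function $T_\lambda W_j-W_j$ is nondecreasing, so it is at least $\beta_j:=T_\lambda W_j(0)$, and $\beta_j\to\beta(\lambda)$. Under any policy, the expected cost of slots $2,\dots,n+1$ is therefore at least $n\beta_j-j\lambda\mathbf EY_{n+1}$. A policy of finite average cost has $\liminf\mathbf EY_n<\infty$, so its upper average cost is at least every $\beta_j$. ∎

### B. The Comparison Argument

*Lemma 3:* Almost surely, for all $q\ge1$, $\eta>0$ and $0<\mu\le\mathcal K+1$, there is $t<\infty$ with the following property. For all large $m$, and all $n$ with $\sum_{k=m}^{n-1}f_k\ge t$:

(i) if $\lambda_k\le\mu-\eta$ for $m\le k<n$, then $D_n(q)\le D^\mu(q)+\eta$;

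(ii) if $\lambda_k\ge\mu+\eta$ for $m\le k<n$, then $D_n(q)\ge D^\mu(q)-\eta$.

*Proof:* The finitely many martingale series $\sum_kf_k(1\{\xi_{k+1}=\xi\}-\pi(\xi))$ converge almost surely. Fix a path on which they do.

Let $U$ be $G_\mu^j0$ or $G_\mu^j\bar D$. By (11), $U$ is at bounded distance from $0$ or from $\bar D$, and each $S_\xi U-U$ is bounded. Hence
$$r_n:=\sum_{k\ge n}f_k(S_{\xi_{k+1}}U-SU)=\sum_\xi(S_\xi U-U)\sum_{k\ge n}f_k\big(1\{\xi_{k+1}=\xi\}-\pi(\xi)\big)$$
satisfies $\epsilon_n:=\|r_n\|_\infty\to0$. Put $H_n=D_n-U+r_n$. By (12),
$$H_{n+1}=(1-f_n)H_n+f_n\big\{\lambda_n+(S_{\xi_{n+1}}D_n-S_{\xi_{n+1}}U)+(SU-U)+r_n\big\}.$$

Suppose that $U=G_\mu^j\bar D$, so that $SU-U\le-\mu$. Let $z_n=\sup_qH_n(q)^+<\infty$. Since $D_n\le U+z_n+\epsilon_n$, property (11) gives

$$z_{n+1}\le\big[z_n+f_n(\lambda_n-\mu+2\epsilon_n)\big]^+. \tag{13}$$

First take $U=\bar D$ and $\mu=\mathcal K+1$. Then $z_n$ is eventually nonincreasing, so $D_n-\bar D$ is bounded above uniformly in $n$ and $q$. It follows that $z^*:=\sup_nz_n$ is finite for every choice of $j$ and $\mu$.

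Now choose $j$ with $U(q)\le D^\mu(q)+\eta/2$. Under the hypothesis of (i), for large $m$, (13) gives $z_{k+1}\le(z_k-\eta f_k/2)^+$. With $t>2z^*/\eta$ we obtain $z_n=0$. Thus $D_n\le U+\epsilon_n$, which proves (i).

For (ii), take $U=G_\mu^j0$ with $U(q)\ge D^\mu(q)-\eta/2$, and let $z_n=\sup_q(-H_n(q))^+$. This sequence is bounded because $U$ is bounded and $D_n\ge0$. Since $SU-U\ge-\mu$, inequality (13) holds with $\mu-\lambda_n$ in place of $\lambda_n-\mu$. The same argument applies. ∎

### C. Queue Stability

Let $\mathbf Y_n=(Y_n^1,\dots,Y_n^N)$, $|y|=\sum_iy^i$ and $\nu_n(y)=\Pr(\mathbf Y_n=y\mid\mathcal F_{n-1})$. The drift of a function $g$ is
$$\Delta_ng=\sum_y\nu_n(y)g(y)-g(\mathbf Y_{n-1}).$$

*Lemma 4:* Let $w_n>0$ be deterministic, nonincreasing and square summable. Almost surely on $\Omega_+$:

(i) there is $b$ such that, in all late slots, every user with $Q_n\ge b+\bar R$ bids its peak rate;

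(ii) there is $C$ such that $\Delta_n(|\cdot|^2)\le C-2\theta|\mathbf Y_{n-1}|$ for all large $n$;

(iii) $\sum_nw_n\Delta_ng$ converges for all $g$ of polynomial growth.

*Proof:* By Lemmas 2 and 3(ii), there are random $m,b$ with $D_k^i(b)>\bar p$ for all $i$ and all $k\ge m$. This gives (i), since each additional packet sent then lowers the objective in (7).

There are countably many pairs $(m,b)$, so we may fix one. Let $B_n\in\mathcal F_n$ be the event that these inequalities hold for $m\le k\le n$, and work on $B=\bigcap_nB_n$.

On $B_n$, if $|\mathbf Y_n|\ge N(b+\bar R)$, some user is already certain to bid its peak rate in the next slot. The winner sends at least that much, so by (2) the drift of $|\mathbf Y_n|$ is at most $-\theta$. Its increments are bounded, which gives (ii). Expanding the exponential also gives constants $s>0$, $\rho<1$ and $C$ with
$$\mathbf E[e^{s|\mathbf Y_{n+1}|};B_n]\le\rho\,\mathbf E[e^{s|\mathbf Y_n|};B_{n-1}]+C.$$
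Hence $\Pr(\mathbf Y_n=y,\,B_{n-1})=O(e^{-s|y|})$ uniformly in $n\ge m$.

For $g=1_{\{y\}}$, write $\chi_n=1\{\mathbf Y_n=y\}$. On $B$, the series in (iii), taken over $n>m$, splits as
$$\sum w_n1_{B_{n-1}}(\nu_n(y)-\chi_n)+\sum w_n(\chi_n-\chi_{n-1}).$$
The first part is a martingale with $L^2$ norm $O(e^{-s|y|/2})$. The nonzero terms of the second alternate in sign and are nonincreasing in size. It therefore converges, with partial sums bounded in absolute value by $(\sum_{n\ge m}w_n^2\chi_n)^{1/2}$.

Thus the series converges. By Doob's inequality, the supremum $M_y$ of its absolute partial sums satisfies $\mathbf E[M_y;B]=O(e^{-s|y|/2})$. So $\sum_ye^{s|y|/4}M_y<\infty$ almost surely on $B$. Dominated convergence in $y$ now gives (iii) for all $g$ at once. ∎

### D. Convergence Analysis

*Proof of Theorem 1:*

*Part (a).* Apply Lemma 4(ii), (iii) with $w_n=1/n$, together with Kronecker's lemma and $Q_n\le|\mathbf Y_{n-1}|+\bar A$.

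*Part (b).* The same statements with $w_n=e_n$ give

$$\sum_{k=m}^{n-1}|\lambda_{k+1}-\lambda_k|\le\sum_{k=m}^{n-1}e_k(Q_k+\delta)\le C\sum_{k=m}^{n-1}e_k+o(1), \tag{14}$$

as $m\to\infty$, uniformly in $n>m$.

It suffices to consider a subsequence on which $\lambda_n\to c$, where necessarily $c>0$. Fix $t$, and let $m=m(n)$ be the last index with $\sum_{k=m}^{n-1}f_k\ge t$. Then $m\to\infty$, and this sum is at most $t+1$. By (6) and (14), $\lambda_k\to c$ uniformly over $m\le k\le n$. Apply Lemma 3 with $\mu=c\pm2\eta$, and let $\eta\to0$. This gives $D_n(q)\to D^c(q)$ along the subsequence. Hence $D_n(q)-D^{\lambda_n}(q)\to0$ along the full sequence.

It remains to identify the additive constant. By (8),
$$V_{n+1}(q^0)=(1-f_n)V_n(q^0)+f_nh_{n+1},\qquad h_{n+1}=(T_{\lambda_n,\xi_{n+1}}V_n-V_n)(q^0).$$
Here $h_{n+1}$ depends on $V_n$ through finitely many slopes. Its conditional mean is therefore $\beta(\lambda_n)+o(1)$, and its conditional variance is bounded along the path. So $\sum_kf_k(h_{k+1}-\mathbf E[h_{k+1}\mid\mathcal F_k])$ converges.

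Add the tail of this series, over $k\ge n$, to $V_n(q^0)$. The resulting sequence $\sigma_n$ satisfies
$$\sigma_{n+1}=(1-f_n)\sigma_n+f_n(\beta(\lambda_n)+o(1)),$$
and is thus bounded. The windows above give $|\sigma_n-\beta(c)|\le Ce^{-t}+o(1)$ along the subsequence. Letting $t\to\infty$ proves (b).

*Part (c).* Fix $c\in(0,\mathcal K]$. At large queue lengths, both $V^c$ and the late tables $V_n$ select the peak rate. At the finitely many other pairs of queue length and channel state, every rate that is not a minimizer for $V^c$ misses the minimum by a positive gap. Also $\lambda_n-\lambda_{n-1}\to0$ by (14).

By (b), there is consequently a neighborhood $J$ of $c$ with the following property. If $n$ is large and $\lambda_n\in J$, then the bid $R_n$ is an exact minimizer for $V^c$, whatever the value of $\xi_n$.

Since $N=1$, that bid is transmitted. Averaging over $\xi_n$ and using (5), we get for each $\mu\in(0,\mathcal K]$
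$$\mathbf E[P(X_n,R_n)\mid\mathcal F_{n-1}]+\mu(Y_{n-1}+\mathbf EA-\delta)+\Delta_nV^\mu\ge\beta(\mu),$$
with equality at $\mu=c$. Subtract the equality, multiply by $e_n$ and sum. The series $\sum e_n(A_n-\mathbf EA)$ converges. So does $\sum e_n\Delta_n(V^\mu-V^c)$, by Lemma 4(iii), because these functions grow at most quadratically. Hence, whenever $\lambda_m,\dots,\lambda_n\in J$,

$$(\mu-c)\sum_{k=m}^{n-1}e_k(Q_k-\delta)\ge\big(\beta(\mu)-\beta(c)\big)\sum_{k=m}^{n-1}e_k-o(1), \tag{15}$$

as $m\to\infty$, uniformly in $n$.

Suppose that $\liminf\lambda_n<\limsup\lambda_n$. Choose distinct $c,\mu$ strictly between these limits, labeled so that $\beta(\mu)\ge\beta(c)$. Shrink $J$ to an interval $[c-\epsilon,c+\epsilon]$ strictly between them. The LM crosses $J$ infinitely often in each direction, with vanishing steps. So there are arbitrarily late stretches in $J$ with
$$(\mu-c)(\lambda_n-\lambda_m)\le-\epsilon|\mu-c|.$$
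The projection is inactive on these stretches, so this contradicts (15).

Thus $\lambda_n$ converges, say to $c$. Suppose that $\beta(\mu)>\beta(c)$ for some positive $\mu\in[\kappa,\mathcal K]$. If $\mu>c$, the upper projection is eventually inactive. If $\mu<c$, the lower one is. Either way, the left side of (15) is at most $(\mu-c)(\lambda_n-\lambda_m)$, which is bounded. The right side tends to infinity with $n$, a contradiction. With (b), this proves (c).

*Part (d).* For large $k$, (9) gives $e_k(Q_k-\delta)\le\lambda_{k+1}-\lambda_k$, with equality if the limit exceeds $\kappa$. Summing proves the weighted statement. Kronecker's lemma gives
$$e_n\sum_{k\le n}\frac{\lambda_{k+1}-\lambda_k}{e_k}\to0,$$
which proves the unweighted statement when $\inf ne_n>0$. ∎

*Remark 1:* Part (d) uses only (9), so it also holds for the original scheme.

*Remark 2:* Let $N=1$, and suppose some policy has mean queue length below $\delta$. Then the dual function tends to $-\infty$ as $\lambda\to\infty$. For large $\mathcal K$ the limit in (c) is therefore below $\mathcal K$, and (d) applies.

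## V. LIMITS OF THE ORIGINAL STATEMENT

### A. Updating One Entry per Slot

*Proposition 1:* Run the original scheme from the zero table, with unbounded buffers and $f_n=O(n^{-\alpha})$ for some $\alpha>1/2$. Consider a user with $\Pr(A>\hat R(X))>0$. Almost surely, $V_n(q^0,x^0)$ and $\frac1n\sum_{k\le n}Q_k$ are not both bounded. If $\frac1n\sum_{k\le n}\mathbf EQ_k$ is bounded, then $V_n(q^0,x^0)$ is almost surely unbounded.

*Proof:* We may assume $\alpha<1$. Fix $\gamma\in(1/2,\alpha)$. Either bound on the queue implies $\sum n^{-2\gamma}Q_n<\infty$ almost surely. Since $Q_n$ rises by at most $\bar A$ per slot, this gives $Q_n^2=O(\sum_{k\le n}Q_k)=O(n^{2\gamma})$. It therefore suffices to exclude paths on which $Q_n=O(n^\gamma)$ and $V_n(q^0,x^0)$ is bounded.

On such a path, (8) gives $\inf V_{n+1}\ge\inf V_n-Cf_n$, so $V_n\ge-C'n^{1-\alpha}$. Call an entry *small* if its absolute value is below $\frac12\min_xP(x,1)$. If all entries at levels $q\ge Y_n$ are small, then update $n$ changes its entry by $O(n^{\gamma-\alpha})$. For the upper bound here, take $v=0$ in (4).

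Call a slot *overloaded* if $A>\hat R(X)$. Such a slot raises $Y$. Arbitrarily long overloaded runs occur, so $Y$ sets infinitely many strict records. By the conditional Borel–Cantelli lemma, infinitely many records are followed by $\bar R$ overloaded slots. By the first Borel–Cantelli lemma, the wait from slot $k$ to the next arrival is $O(\log k)$.

Choose a late record time $m$ followed by $\bar R$ overloaded slots. All entries of $V_m$ at levels $q\ge Y_m$ are zero. We show by induction that they stay small and that $Y$ never decreases again.

The overloaded slots raise $Y$ to at least $Y_m+\bar R$. After that, (7) compares only small entries and so selects $v=0$. A level first reached at time $k\ge m$ is thus left for good at the next arrival. Its entries change in total by $O(k^{\gamma-\alpha}\log k)$, which keeps them small if $m$ is large enough.

The user therefore stops transmitting, and $Q_n$ grows linearly. This contradicts $Q_n=O(n^\gamma)$. ∎

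On these instances, [1, Theorem 1] can hold only vacuously.

### B. Two Users

One might instead read [1, Theorem 1] with finite buffers. Its proof in fact needs finitely many states, since it uses visit frequencies that sum to one and are uniformly bounded below. The next example covers both readings.

Take two users, one channel state, $\hat R=1$ and $P(x,1)=1$. Let the arrivals be Bernoulli$(1/4)$, with $\delta^1=0.26$ and $\delta^2=1/2$. Condition (2) holds. The buffers are either unbounded or hold one packet. In the latter case excess arrivals are lost, so the sums $Y_{n-1}+A_n$ in (1) and $q+a$ in (4) are truncated at 1.

*Proposition 2:* On this instance:

(i) some scheduler meets both constraints strictly;

(ii) under either scheme, almost surely at least one constraint fails;

(iii) for the original scheme with one-packet buffers, $q^0=\kappa=0$, $\mathcal K\ge6$, $f_n=n^{-2/3}/20$ and $e_n=1/n$, with probability at least $3/4$ both users visit every pre-decision and post-decision state with positive lower frequency.

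Thus, with finite buffers, the conclusion of [1, Theorem 1] fails on a positive-probability set of paths satisfying [1, (25)].

*Proof:* (i) Give user 1 priority and never idle while a packet waits. Then $Q_n^1=A_n^1$, which has mean $1/4$. With an unbounded buffer, $Y^2$ moves up with probability $1/16$ and, when positive, down with probability $9/16$. Its stationary mean is $1/8$, so $Q^2$ has mean $3/8$. Truncation can only lower this.

(ii) We use the martingale strong law to convert conditional probabilities into frequencies. A packet that arrives at an empty buffer must be sent before the buffer is empty again. Hence, for each user,

$$\#\{m\le n:R_m=1\}\ge\tfrac14\#\{m\le n:Y_m=0\}-o(n). \tag{16}$$

If user 2 meets its constraint, then $Y^2=0$ with lower frequency at least $1/2$. By (16) it bids 1 with lower frequency at least $1/8$.

Its bid is independent of the current arrival at user 1 and of the tie-breaking coin. So each such bid results in $Y^1\ge1$ with conditional probability at least $1/8$. Since
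$$Q_{n+1}^1\ge A_{n+1}^1+1\{Y_n^1\ge1,\ A_{n+1}^1=0\},$$
the lower average of $Q^1$ is at least $\frac14+\frac18\cdot\frac18\cdot\frac34>0.26$.

(iii) Fix a user, and write $u=V(0)$, $w=V(1)$ and $h=\mathcal K(1-\delta)\ge3$. With $d_n=\min(w_n-u_n,1)$, update (8) reads
$$u_{n+1}=u_n+f_n[\lambda_n(A_{n+1}-\delta)+A_{n+1}d_n-u_n]\quad\text{if }Y_n=0,$$
$$w_{n+1}=w_n+f_n[\lambda_n(1-\delta)+d_n-w_n]\quad\text{if }Y_n=1.$$
Thus $w_n\le h+1$ and $u_n\le(h+1)a_n$, where $a_1=0$ and
$$a_{n+1}=a_n+\phi_n(A_{n+1}-a_n),\qquad \phi_n=f_n1\{Y_n=0\}.$$

Summation by parts gives $a_n\le\frac14+2\sup_m|M_m|$, where $M_m=\sum_{j\le m}\phi_j(A_{j+1}-\frac14)$. By Doob's inequality,
$$\Pr\big(\sup_m|M_m|>\tfrac18\big)\le12\sum f_n^2\le0.12.$$
So with probability at least $3/4$, both users have $u_n\le(h+1)/2\le h-1$ for all $n$. Work on this event.

Suppose that, along a subsequence, a user bids 1 in only $o(n)$ of the first $n$ slots. By (16), $Y_m=Q_m=1$ in all but $o(n)$ of them. Fix $0<\epsilon'<\epsilon<1/2$ with $(1-\delta)\log(\epsilon/\epsilon')>\mathcal K$. The negative steps in (9) total $o(1)$ on $[\epsilon'n,n]$, while the positive steps on $[\epsilon'n,\epsilon n]$ total more than $\mathcal K$. Hence $\lambda_m\to\mathcal K$ uniformly on $[\epsilon n,n]$.

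If $m$ lies in this range, $Y_m=1$ and $R_{m+1}=0$, then $d_m=w_m-u_m$. For large $n$ it follows that
$$w_{m+1}-w_m=f_m[\lambda_m(1-\delta)-u_m]\ge f_m/2.$$
Every other update lowers $w$ by at most $hf_m$. There are at most $2\epsilon n$ other slots, and they carry at most a fraction $(2\epsilon)^{1/3}+o(1)$ of $\sum_{m\le n}f_m$. For small $\epsilon$ this forces $w_n\to\infty$ along the subsequence, contradicting $w_n\le h+1$.

So both users bid 1 with positive lower frequency. A user's own bid of 1 requires $Q=1$. With conditional probability at least $3/8$, it is followed by $Y=0$ and then $Q=0$. A bid of 1 by the other user results in $Y=1$ with conditional probability at least $1/8$. This proves (iii). ∎

## VI. CONCLUSIONS

With batch updates, the slopes of the value table follow an order preserving recursion. Under the load and stepsize conditions, and with LMs bounded away from zero, one comparison inequality gives stability and tracking for any number of users. For one user, subtracting two dynamic programming equations then gives convergence of the LM.

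For several users, the highest-bid rule need not meet the delay constraints even when they are strictly feasible. Whether the coupled LMs always converge, possibly to the boundary of the projection interval, is not settled here.
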